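# Diffeomorphic Surface Registration by Sliced Wasserstein Flows: Convergence, Sharp Rates and a Topological Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein flows are used to register anatomical surfaces, but existing theory in this setting only says that they approach critical points. We prove that they compute genuine registrations. Started near a smooth closed target in $\mathbb R^3$, both the Wasserstein gradient flow and AdamFlow (with $\epsilon$ under the square root) keep the surface embedded and converge to a measure-preserving diffeomorphism onto the target. No mesh regulariser is needed. This holds for the exact loss when the target has positive curvature, and for generic targets of any genus once an arbitrarily small fraction of the slices is trimmed. For sources bounded in $H^s$ the loss decays like $t^{-2s-1}$, and this exponent is optimal for both flows. For positively curved targets we also prove a global result. From any embedded source, decay of the distance like $t^{-\gamma}$ with $\gamma>5/2$ forces the gradient flow to converge to a bi-Lipschitz homeomorphism. A source of the wrong topology can never be matched this fast.

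## 1. Introduction

The purpose of surface registration is to produce a one-to-one correspondence between two shapes. A small discrepancy does not guarantee this, because the warped source may be folded or may cover part of the target several times.

The sliced Wasserstein distance (SWD) is an attractive discrepancy because it is computed by sorting (Bonneel et al., 2015). Le et al. (2023) used it to train diffeomorphic deformation models for cortical surfaces. Ma et al. (2026) minimise it directly over vertex positions, using the Wasserstein gradient flow (WGF) and an adaptive variant that they call AdamFlow. Their convergence theorem states that limit points are critical points. They list the absence of a rate and of protection against self-intersections as limitations.

Critical points need not be the target (Vauthier et al., 2025), and spurious ones can be smooth and Lyapunov stable (Choi and Seo, 2026). Convergence of the WGF is known for the standard Gaussian target and sources of finite entropy (Cozzi and Santambrogio, 2025). Rates for a related stochastic scheme are known between Gaussians (Thurin et al., 2026). Cozzi and Santambrogio (2026) prove semiconvexity and uniqueness for sources with bounded densities. None of these results gives convergence from one surface to another.

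The closest results in method concern quadratic interaction energies. von Brecht and McCalla (2014) proved nonlinear stability of rings from an algebraically decaying spectrum. Chizat et al. (2026) proved local polynomial convergence for kernel discrepancies between positive densities. We follow their strategy of trading regularity for decay. Here, however, the loss depends nonlinearly on quantiles, both measures are singular, and the support is itself an unknown.

The main contributions are as follows:

1. We prove local convergence to a diffeomorphic registration, for the WGF and for AdamFlow. To our knowledge, this is the first theorem on convergence of a sliced Wasserstein flow to a target surface.
2. We determine the optimal rate for both nonlinear flows. For the WGF, the time moments of the loss are equivalent to squared Sobolev norms of the initial mismatch.
3. We link rates to folding globally. For positively curved targets, fast decay of the loss certifies that the WGF converges to a homeomorphism.

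## 2. Preliminaries

**Target.** Let $\Sigma\subset\mathbb R^3$ be a smooth, closed, connected, embedded surface with unit normal $n$. Let $\nu$ be a probability measure on $\Sigma$ with smooth positive density, for example normalised area.

**Sliced Wasserstein distance.** Let $d\theta$ be the uniform probability measure on $\mathbb S^2$. For a compactly supported probability measure $\mu$, put $G^\mu_\theta(p)=\mu\{x:\theta\cdot x\le p\}$. Let $\mu_\theta$ be the derivative of $G^\mu_\theta$, and let $Q^\mu_\theta$ be its quantile function on $[0,1]$. We omit the superscript when $\mu=\nu$. For a weight $\omega\ge0$, define

$$F[\mu]=\frac12\int_{\mathbb S^2}\int_0^1\omega(\theta,u)\,|Q^\mu_\theta(u)-Q_\theta(u)|^2\,du\,d\theta .$$

If $\omega\equiv1$, then $F=\frac12SW_2^2(\cdot,\nu)$. The Wasserstein gradient of $F$ is

$$g[\mu](x)=\int_{\mathbb S^2}\Big[\omega(\theta,u)\big(\theta\cdot x-Q_\theta(u)\big)\Big]_{u=G^\mu_\theta(\theta\cdot x)}\theta\,d\theta .$$

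**Regular slices.** Since $\Sigma$ is connected, $Q$ is continuous on $\mathbb S^2\times[0,1]$. Let $\mathcal R$ be the open set of pairs $(\theta,u)$ for which the plane $\{\theta\cdot x=Q_\theta(u)\}$ is nowhere tangent to $\Sigma$. On $\mathcal R$, the function $Q$ is smooth and $\partial_uQ=1/\nu_\theta(Q)>0$. Almost every height function on $\Sigma$ is Morse, so $\mathcal R$ has full measure.

**Sobolev norms.** On $\Sigma$, let $\operatorname{div}$ be minus the adjoint of $\nabla$ in $L^2(\nu)$, and let $\Delta=\operatorname{div}\nabla$. We write $\|f\|_\sigma=\|(1-\Delta)^{\sigma/2}f\|_{L^2(\nu)}$, acting componentwise on vectors.

## 3. Surface registration

### 3.1 Targets and objectives

Call $\Sigma$ *sliceable* if every line tangent to $\Sigma$ lies in some plane that is nowhere tangent to $\Sigma$.

Every real-analytic closed surface is sliceable. Indeed, by Sard's theorem almost every plane containing a given line is transversal to $\Sigma$ off that line. Each of the finitely many points of $\Sigma$ on the line excludes at most one more plane. The condition is also $C^1$-open, so sliceable surfaces form an open dense set.

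We work in either of two settings.

- **(A) Exact SWD.** $\Sigma$ has positive Gauss curvature and $\omega\equiv1$.
- **(B) Trimmed SWD.** $\Sigma$ is sliceable, of any genus. The weight $\omega\in C_c^\infty(\mathcal R)$ is nonnegative, and it is positive on a compact set $\mathcal R_0\subset\mathcal R$ that depends only on the target (Proposition 2).

In (B) one may take $\omega=1$ outside a set of arbitrarily small measure. The loss is still computed by sorting. Trimming the extreme quantiles is standard in statistics (Manole et al., 2022), and here we trim near every tangent plane.

### 3.2 Sources

Let $z=(\xi,\varrho)$, where $\xi:\Sigma\to\mathbb R^3$ is a displacement and $\varrho:\Sigma\to\mathbb R$ satisfies $\int\varrho\,d\nu=0$. Put

$$\mu_z=(\mathrm{id}+\xi)\sharp\big((1+\varrho)\nu\big),\qquad |z|_\sigma=\|\xi\|_\sigma+\|\varrho\|_{\sigma-1}.$$

A smooth source near $\Sigma$ is a normal graph $X_0=\mathrm{id}+h_0n$ carrying a measure $m=(1+\varrho_0)\nu$. We set $z_0=(h_0n,\varrho_0)$.

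### 3.3 Flows

Write $\mu_t=X_t\sharp m$ and $g=g[\mu_t]\circ X_t$. The WGF is $\dot X=-g$. AdamFlow is

$$\dot M=a(g-M),\qquad \dot V=b(g^2-V),\qquad \dot X=-\eta\frac{\hat M}{\sqrt{\hat V+\epsilon^2}},$$

with $M_0=V_0=0$, $\hat M=M/(1-e^{-at})$ and $\hat V=V/(1-e^{-bt})$. All operations are coordinatewise. This is the particle system of Ma et al. (2026), with $a=1-\alpha$ and $b=1-\beta$, except that their denominator $\sqrt{\hat V}+\epsilon$ is replaced by its smooth variant.

## 4. Convergence analysis

Throughout, $s\in\{0,\frac12,1,\frac32,\dots\}$. In Theorems 1 and 2, constants may depend on the target, on $\omega$ and on the parameters of the flow, but not on the source.

### 4.1 Convergence to a diffeomorphism

**Theorem 1.** *In setting (A) or (B), consider the WGF, or AdamFlow with any $a,b,\eta,\epsilon>0$. There are an integer $s_0$ and $\delta_0>0$ with the following property. For every smooth source with $|z_0|_{s_0}\le\delta_0$, the flow has a unique global smooth solution, and:*

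1. *Each $X_t$ is an embedding of the form $(\mathrm{id}+h_tn)\circ\psi_t$, where $\psi_t$ is a diffeomorphism of $\Sigma$.*
2. *$X_t$ converges to a diffeomorphism $X_\infty$ of $\Sigma$ with $X_\infty\sharp m=\nu$. The convergence holds in every $C^k$ and is faster than every power of $t$.*
3. *For every $s$,*
$$F[\mu_t]\le C_s|z_0|_s^2(1+t)^{-2s-1},\qquad \|h_t\|_0\le C_s|z_0|_s(1+t)^{-s}.$$

The registration is $X_\infty\circ X_0^{-1}$. If both surfaces carry normalised area, it preserves area up to a constant factor.

The mechanism is that, modulo relabelling of particles, the Hessian of $F$ at the target is a positive elliptic operator of order $-1$ on $\Sigma$. A mismatch of frequency $k$ therefore needs a time of order $k$ to disappear.

### 4.2 Optimality of the rate

**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *For the WGF and every $s$,*
$$c_s|z_0|_s^2\le\int_0^\infty t^{2s}F[\mu_t]\,dt\le C_s|z_0|_s^2,\qquad c_s>0 .$$
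2. *For either flow, every $s\ge s_0$ and every $T\ge1$, some smooth source with $|z_0|_s\le\delta_0$ has $F[\mu_T]\ge c_sT^{-2s-1}$.*

Near the target, momentum and adaptivity thus change the constants but not the exponent. The slow decay of high frequencies is consistent with the finding of Ma et al. (2026) that the SWD aligns coarse shape well and fine detail poorly.

### 4.3 A global certificate

The next result assumes no closeness and no topology for the source.

**Theorem 3.** *In setting (A), let $\mathcal S\subset\mathbb R^3$ be any smooth closed embedded surface, carrying a probability measure $m$ with smooth positive density. Let $X_0=\mathrm{id}_{\mathcal S}$.*

1. *The WGF has a unique solution in $C^1([0,\infty);C(\mathcal S;\mathbb R^3))$, and $|X_t(x)-X_t(y)|\ge e^{-t/3}|x-y|$.*
2. *If $SW_2(\mu_t,\nu)=O(t^{-\gamma})$ for some $\gamma>5/2$, then $X_t$ converges uniformly to a bi-Lipschitz homeomorphism from $\mathcal S$ onto $\Sigma$.*

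*In particular, if $\mathcal S$ is not a topological sphere, then $\limsup_{t\to\infty}t^\gamma SW_2(\mu_t,\nu)=\infty$ for every $\gamma>5/2$.*

By Theorem 1, the hypothesis of part 2 holds for all smooth sources near the target. All proofs are in Appendix A.

## 5. Discussion

We have shown that sliced Wasserstein flows produce diffeomorphic registrations near the target, and we have found their exact rate. Several limitations remain.

Theorems 1 and 2 are local, and we have not optimised $s_0$. For non-convex targets the untrimmed loss remains open, because $Q$ is not smooth at the additional tangent planes.

The denominator $\sqrt{\hat V}+\epsilon$ is not covered, and $\delta_0$ depends on $\epsilon$. Theorem 2 therefore does not exclude the acceleration observed when gradients are much larger than $\epsilon$.

The exponent $5/2$ corresponds to $s=2$ in Theorem 1, which is the borderline of $H^s\subset C^1$, but we have not proved that it is optimal. Finally, we do not treat finite meshes or Monte Carlo projections.

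## Appendix A. Theoretical and convergence analysis

### A.1 Conventions and cited estimates

The integer $r\ge3$ will be increased finitely many times. Neither $r$ nor any smallness condition depends on the orders $k,\sigma$ of the estimates, although the constants in $\lesssim$ may.

We use Sobolev interpolation, the Moser estimates for products and compositions, and the following two results.

*Kato–Ponce estimate* (Taylor, 1991, §3.6). If $A$ is a pseudodifferential operator of order at most $\sigma$, with $\sigma>0$, then $\|[A,f]\phi\|_0\lesssim\|f\|_{C^1}\|\phi\|_{\sigma-1}+\|f\|_\sigma\|\phi\|_\infty$. Hence

$$\|[A,f]\phi\|_0\lesssim\|f\|_3\|\phi\|_{\sigma-1}+\|f\|_\sigma\|\phi\|_2 .\tag{1}$$

This last form also holds for $\sigma=0$, by bounding the two terms of the commutator separately.

*Seeley's theorem* (Seeley, 1967). If $A$ is a positive, invertible, self-adjoint, elliptic classical pseudodifferential operator of order one, then $A^\sigma$ is an invertible elliptic pseudodifferential operator of order $\sigma$ for every real $\sigma$.

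A family $B_z$ of smooth functions on a fixed compact domain, defined for smooth $z$ with $|z|_r$ small, is called *tame* if

$$\|B_z-B_0\|_{C^k}\lesssim|z|_{k+r}\qquad\text{for all }k\ge0 .$$

Tameness is preserved by products, derivatives, composition, integration over a fixed domain, and the inverse and implicit function theorems. Each operation costs a fixed increase of $r$. This follows from the chain rule and interpolation (see Hamilton, 1982, Part II). The families below are built from $z$ by these operations, so they are also smooth along line segments in $z$.

### A.2 Smooth dependence on the surface

Write $X=\mathrm{id}+\xi$ and $g_z=g[\mu_z]\circ X$. The rank of the particle $x$ in direction $\theta$ is

$$\Phi_z(x,\theta)=\int_\Sigma\mathbf 1\{\theta\cdot X(y)\le\theta\cdot X(x)\}\,(1+\varrho(y))\,d\nu(y).$$

Let $\mathcal C=C^\infty(\mathbb S^2\times[0,1])$ in setting (A), and $\mathcal C=C_c^\infty(\mathcal R)$ in setting (B).

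**Lemma 1.** *We have $\omega Q\in\mathcal C$. For each $\chi\in\mathcal C$, the family $\chi(\theta,\Phi_z(x,\theta))$ is tame on $\Sigma\times\mathbb S^2$.*

*Proof.* By compactness it suffices to work near one point $(x_0,\theta_0)$. Let $\Pi$ be the plane through $x_0$ with normal $\theta_0$.

*Case 1: $\Pi$ is nowhere tangent to $\Sigma$.* Use a fine partition of unity in $y$. On pieces away from $\Pi$ the indicator is constant. On the other pieces, take $\theta\cdot(X(y)-X(x))$ as the first coordinate. Each contribution is then the integral of a compactly supported tame function over a fixed half-plane. So $\Phi_z$ is tame.

*Case 2: $\Pi$ is tangent somewhere, in setting (B).* We have

$$G_\theta(\theta\cdot x-2\|\xi\|_\infty)-\|\varrho\|_\infty\le\Phi_z\le G_\theta(\theta\cdot x+2\|\xi\|_\infty)+\|\varrho\|_\infty .$$

Since $Q$ is uniformly continuous, $Q_\theta(\Phi_z)\to\theta\cdot x$ uniformly as $z\to0$. The planes associated with $\operatorname{supp}\chi$ form a compact set that does not contain $\Pi$. Thus $\chi(\theta,\Phi_z)$ vanishes near $(x_0,\theta_0)$ for small $z$.

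*Case 3: $\Pi$ is tangent, in setting (A).* The height function has a unique, nondegenerate minimum or maximum at $x_0$. We treat a minimum; for a maximum use $1-\Phi_z$.

In a chart, the implicit function theorem gives the minimiser $y_*$ of $\theta\cdot X$. Taylor's formula gives

$$\theta\cdot(X(y)-X(y_*))=(y-y_*)^\top A(y)\,(y-y_*),$$

with $A$ tame and positive definite. Use the coordinate $\phi(y)=A(y)^{1/2}(y-y_*)\in\mathbb R^2=\mathbb C$, and let $j_z$ be the density of $(1+\varrho)\nu$ in this coordinate. Sublevel sets are now discs, so

$$\Phi_z(x,\theta)=|\phi(x)|^2\int_{|\zeta|\le1}j_z\big(\theta,\phi(x)\zeta\big)\,d\zeta,$$

where the product is complex multiplication. This expression is tame.

It remains to show $\omega Q\in\mathcal C$, which is clear in (B). In (A), the same coordinate gives

$$G_\theta(Q_\theta(0)+\tau)=\tau\int_{|\zeta|\le1}j_0(\theta,\sqrt\tau\,\zeta)\,d\zeta .$$

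The integral is smooth and even in $\sqrt\tau$, hence smooth in $(\theta,\tau)$ for $\tau\ge0$. It is also positive. So $Q$ is smooth up to $u=0$, with $\partial_uQ>0$, and likewise at $u=1$. ∎

Let $\delta$ denote the Dirac mass on $\mathbb R$. For $e\ne0$,

$$\int B(\theta)\,\delta(\theta\cdot e)\,d\theta=\frac1{4\pi|e|}\int_{\mathbb S^2\cap e^\perp}B .$$

**Lemma 2.** *Let $B_z$ and $b_z$ be tame, and set*

$$K_zf(x)=\iint B_z(x,\theta)\,\delta\big(\theta\cdot(X(x)-X(y))\big)\,b_z(y)f(y)\,d\theta\,d\nu(y).$$

*Then $\|(K_z-K_0)f\|_k\lesssim|z|_r\|f\|_k+|z|_{k+r}\|f\|_0$ for all integers $k\ge0$.*

*Proof.* Away from the diagonal the kernel is tame. In a chart, $X(x)-X(y)=A_z(x,y)(x-y)$, with $A_z$ tame and of rank two. The localised kernel therefore has the form

$$|x-y|^{-1}\,\kappa_z\Big(x,y,\frac{x-y}{|x-y|}\Big),\qquad\kappa_z\text{ tame}.\tag{2}$$

Substitute $y=x-e$ and differentiate in $x$. As $|e|^{-1}$ is locally integrable in the plane, we obtain the bound $\sum_{j\le k}|z|_{j+r}\|f\|_{k-j}$. Interpolation completes the proof. ∎

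For a plane $\{\theta\cdot x=p\}$ that meets $\Sigma$, let $W(\theta,p)=(\omega\,\partial_uQ)(\theta,G_\theta(p))$. For $\zeta:\Sigma\to\mathbb R^3$, define

$$R_\theta\zeta(p)=\int\delta(p-\theta\cdot y)\,\theta\cdot\zeta(y)\,d\nu(y),\qquad L\zeta(x)=\int W(\theta,\theta\cdot x)\,R_\theta\zeta(\theta\cdot x)\,\theta\,d\theta .$$

Put $Y_\varrho=\nabla(-\Delta)^{-1}\varrho$, so that $\varrho=-\operatorname{div}Y_\varrho$.

**Proposition 1.** *Let $N(z)=g_z-L(\xi+Y_\varrho)$. If $|z|_r$ is small, then $\|N(z)\|_\sigma\lesssim|z|_r|z|_\sigma$ for all $\sigma\ge0$.*

This estimate loses no derivatives, although Lemmas 1 and 2 do.

*Proof.* We differentiate in a direction $z'=(\xi',\varrho')$. At planes transversal to $X(\Sigma)$, integration by parts in the $\varrho'$ term gives

$$\Phi'=\int\delta\big(\theta\cdot(X(x)-X(y))\big)\,\theta\cdot\Big[(1+\varrho(y))\big(\xi'(x)-\xi'(y)\big)-dX_y\,Y_{\varrho'}(y)\Big]d\nu(y).$$

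Moreover,

$$g'(x)=\int\big[\omega(\theta,\Phi_z)\,\theta\cdot\xi'(x)+B_z\Phi'\big]\theta\,d\theta,\qquad B_z=\partial_u\big[\omega\,(\theta\cdot X(x)-Q)\big]\Big|_{u=\Phi_z}.$$

Non-transversal planes do not contribute. In (B) the integrand vanishes near them, and in (A) they account for only two directions at each $x$. By Lemma 1, $B_z$ is tame.

At $z=0$ we have $g_0=0$, $B_0=-W$ and $W\nu_\theta=\omega$. The terms containing $\xi'(x)$ cancel, which leaves $g'=L(\xi'+Y_{\varrho'})$. Thus $N(0)=0$ and $DN(0)=0$.

For general $z$, the derivative $g'$ is a sum of operators from Lemma 2 applied to $\xi'$ and $Y_{\varrho'}$, and of a multiplier applied to $\xi'$. The multiplier is tame, by Lemma 1 and by Lemma 2 with $f=1$. Hence

$$\|DN(z)z'\|_k\lesssim|z|_r|z'|_k+|z|_{k+r}|z'|_0 .\tag{3}$$

Taking $k=0$ proves the case $\sigma=0$.

For $\sigma>0$ we use the telescoping argument of Meyer (1981). Let $S_j$ be the spectral projection of $-\Delta$ onto $[0,4^j]$, with $S_{-1}=0$. Put

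$$N_j=N(S_jz)-N(S_{j-1}z),\qquad c_j=|(S_j-S_{j-1})z|_\sigma .$$

Then $N(z)=\sum_jN_j$ in $L^2$, and $\sum_jc_j^2\lesssim|z|_\sigma^2$. On the segment from $S_{j-1}z$ to $S_jz$, the norm $|\cdot|_r$ is at most $|z|_r$, and $|\cdot|_{k+r}\lesssim2^{jk}|z|_r$. So (3) gives

$$\|N_j\|_k\lesssim2^{j(k-\sigma)}|z|_r\,c_j .$$

Use this with $k=0$ when $l\le j$, and with an integer $k>\sigma$ when $l>j$. For some $c>0$,

$$2^{l\sigma}\|(S_l-S_{l-1})N_j\|_0\lesssim2^{-c|l-j|}|z|_r\,c_j .$$

Young's inequality for sequences finishes the proof. ∎

### A.3 The linearised flow

From now on $z=(hn,\varrho)$. Let $\Lambda=(-\Delta)^{1/2}$, and let $\Lambda^{-1}$ vanish on constants. Set

$$q=\Lambda^{-1}\varrho,\qquad U=(h,q),\qquad JU=hn+\nabla\Lambda^{-1}q=hn+Y_\varrho .$$

Then $\|U\|_\sigma\asymp|z|_\sigma$. The adjoint is $J^*v=(v\cdot n,\,-\Lambda^{-1}\operatorname{div}v^\top)$, where $v^\top$ is the tangential part of $v$.

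Define $\mathcal L=J^*LJ$ on pairs with $\int q\,d\nu=0$. Extend it by the identity on pairs $(0,\text{constant})$.

**Proposition 2.** *In setting (A), and in setting (B) for a suitable $\mathcal R_0$, the operator $\mathcal L$ is a nonnegative, injective, self-adjoint, elliptic classical pseudodifferential operator of order $-1$.*

*Proof.* Symmetry and nonnegativity follow from

$$\langle L\zeta,\zeta'\rangle=\iint W\,(R_\theta\zeta)(R_\theta\zeta')\,dp\,d\theta .\tag{4}$$

The analogous form for densities appears in Cozzi and Santambrogio (2026).

*Ellipticity.* Taylor expansion of (2) in $y$ expands the kernel of $L$ into terms homogeneous of degrees $-1,0,1,\dots$ in $x-y$. Such a kernel defines a classical operator of order $-1$, whose principal symbol is the Fourier transform of the leading term (Hsiao and Wendland, 2008, §7.1).

Let $k\in T_x\Sigma$ be nonzero, and let $\tau\perp k$ be a unit tangent vector. The Fourier transform on $T_x\Sigma$ of $y\mapsto\delta(\theta\cdot y)$ is $2\pi|k|^{-1}\delta(\theta\cdot\tau)$. So the principal symbol of $L$ is a positive multiple of

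$$|k|^{-1}\int_{\mathbb S^2\cap\tau^\perp}W(\theta,\theta\cdot x)\,\theta\theta^\top .$$

This matrix is positive definite on $\tau^\perp=\operatorname{span}(n,k)$ as soon as $W>0$ on some plane containing the tangent line $x+\mathbb R\tau$, because $W$ is then positive on an arc. The symbol of $J$ is $(h,q)\mapsto hn+iqk/|k|$, an isomorphism onto the complexification of $\tau^\perp$. Thus $\mathcal L$ is elliptic if every tangent line lies in a plane with $W>0$. This holds in (A).

*Injectivity.* Suppose that $U$ is smooth, with $\int q\,d\nu=0$, and that $\zeta=JU$ satisfies $R_\theta\zeta=0$ on all transversal planes. For almost every $\theta$, the function $R_\theta\zeta$ is the density of the projection of $(\theta\cdot\zeta)\nu$. Hence $\theta\cdot\widehat{\zeta\nu}(t\theta)=0$ for all $t$. It follows that $\int\zeta\cdot\nabla\phi\,d\nu=0$ for every smooth $\phi$ on $\mathbb R^3$.

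Choose $\phi(x+tn)=\Lambda^{-1}q(x)+th(x)$ near $\Sigma$. Its gradient on $\Sigma$ is $\zeta$, so $\zeta=0$ and $U=0$. Together with (4) and elliptic regularity, this settles (A).

*Choice of $\mathcal R_0$.* In (B), take an increasing sequence of nonnegative weights $\omega_j\in C_c^\infty(\mathcal R)$ whose positivity sets exhaust $\mathcal R$. By sliceability and compactness of the unit tangent bundle, the corresponding operators $\mathcal L_j$ are elliptic for large $j$.

Their kernels are then finite-dimensional and consist of smooth functions. They decrease by (4), and their intersection is zero by the preceding step. So some $\mathcal L_j$ is injective. Put $\mathcal R_0=\operatorname{supp}\omega_j$. If $\omega>0$ on $\mathcal R_0$, then $\omega\ge c\,\omega_j$ for some $c>0$, and $\mathcal L$ is elliptic and injective too. ∎

Seeley's theorem applied to $\mathcal L^{-1}$ now gives

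$$[U]_\sigma:=\|\mathcal L^{-\sigma}U\|_0\asymp\|U\|_\sigma .$$

**Lemma 3.** *If $\|U\|_r$ is small, then $F[\mu_z]\asymp[U]_{-1/2}^2$.*

*Proof.* Consider $\mu=\mu_{\tau z}$ for $0\le\tau\le1$, and let $X=\mathrm{id}+\tau hn$. For $0<u<1$ with $\omega(\theta,u)>0$, the quantile plane of $\mu$ is transversal to $X(\Sigma)$. Differentiating $G^\mu_\theta(Q^\mu_\theta(u))=u$ gives

$$\mu_\theta(Q_\theta^\mu)\,\partial_\tau Q_\theta^\mu=\int\delta(Q_\theta^\mu-\theta\cdot X)\,\theta\cdot\zeta_\tau\,d\nu,\qquad \zeta_\tau=(1+\tau\varrho)hn+dX\,Y_\varrho .$$

Therefore $\frac d{d\tau}F[\mu_{\tau z}]=\langle g_{\tau z},\zeta_\tau\rangle$. Since $\|\zeta_\tau-JU\|_0\lesssim\|U\|_r\|U\|_0$, Proposition 1 gives

$$F[\mu_z]=\tfrac12[U]_{-1/2}^2+O\big(\|U\|_r\|U\|_0^2\big).$$

By interpolation, $\|U\|_r\|U\|_0^2\le\|U\|_{r+1}\|U\|_{-1/2}^2$. Increase $r$ by one. ∎

### A.4 Proof of Theorem 1

**Step 1: local existence.** Fix $\varrho$ and work on a small $|\cdot|_r$-ball. There the map $\xi\mapsto g_{(\xi,\varrho)}$ is Lipschitz in $L^2$ by (3), and $\|g_z\|_\sigma\lesssim|z|_\sigma$ by Proposition 1.

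For small data, the Picard iterates stay in the ball for a fixed time. They are bounded in every $H^\sigma$ and converge in $L^2$. This gives a unique smooth local solution of the WGF.

The same argument applies to AdamFlow. Indeed, $\hat M$ and $\hat V$ are weighted time averages of $g$ and $g^2$, and also of their starting values when the flow is restarted at a positive time.

Write $X_t=(\mathrm{id}+h_tn)\circ\psi_t$ and $\psi_t\sharp m=(1+\varrho_t)\nu$. We transfer all particle quantities to $\Sigma$ by composing with $\psi_t^{-1}$. After this relabelling the construction can be restarted. So the solution continues, in this form, as long as $U$, $\hat M$ and $\hat V$ are small in $H^r$.

**Step 2: the equation for $U$.** Let $v=\dot X\circ\psi^{-1}$, $w=\dot\psi\circ\psi^{-1}$ and $D_t=\partial_t+w\cdot\nabla$. Then

$$w=(I+h\,dn)^{-1}v^\top,\qquad D_th=v\cdot n,\qquad\partial_t\varrho=-\operatorname{div}\big((1+\varrho)w\big).$$

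Consequently $D_tU=J^*v+(0,R)$, where

$$R=-\Lambda^{-1}\operatorname{div}(w-v^\top)+\big\{w\cdot\nabla q-\Lambda^{-1}\operatorname{div}(w\Lambda q)\big\}.$$

Write $w=\sum_iw_i\tau_i$, where $w_i$ are the Cartesian components and $\tau_i$ are the tangential parts of the coordinate vectors. The operators $A_if=\Lambda^{-1}\operatorname{div}(f\tau_i)$ have order zero. The term in braces equals

$$\sum_iw_i(\tau_i\cdot\nabla-A_i\Lambda)q-\sum_i[A_i,w_i]\Lambda q ,$$

and $\tau_i\cdot\nabla-A_i\Lambda$ also has order zero. With $A=(1-\Delta)^{\sigma/2}$, we have $A[A_i,w_i]=[AA_i,w_i]-[A,w_i]A_i$. So (1) and the Moser estimates give, for $\sigma\ge0$,

$$\|D_tU-J^*v\|_\sigma+\|w-v^\top\|_\sigma\lesssim\|v\|_r\|U\|_\sigma+\|U\|_r\|v\|_\sigma .\tag{5}$$

Next, let $A$ be any matrix pseudodifferential operator of order at most $\sigma$, with $\sigma\ge0$. Then

$$[A,w\cdot\nabla]=\sum_i[A,w_i]\,\tau_i\cdot\nabla+\sum_iw_i[A,\tau_i\cdot\nabla].$$

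The last commutator has order at most $\sigma$, because $\tau_i\cdot\nabla$ is scalar. Using (1) and integrating by parts, we obtain for every smooth $Z$

$$\Big|\frac d{dt}\|AZ\|_0^2-2\langle AZ,AD_tZ\rangle\Big|\lesssim\big(\|w\|_3\|Z\|_\sigma+\|w\|_\sigma\|Z\|_3\big)\|Z\|_\sigma .\tag{6}$$

**Step 3: a hierarchy of energies.** Suppose that nonnegative functions $E_\sigma$ satisfy

$$\dot E_\sigma\le-cE_{\sigma-1/2}+C\,\Gamma(t)E_\sigma,\qquad\sigma=0,\tfrac12,\dots,s,\tag{7}$$

where $\Gamma\ge0$ has bounded integral. Put

$$H=\sum_{j=0}^{2s}\frac{(ct)^j}{j!}E_{s-j/2}.$$

The derivative telescopes:

$$\dot H\le-c\frac{(ct)^{2s}}{(2s)!}E_{-1/2}+C\,\Gamma H .$$

By Gronwall's lemma,

$$t^{2(s-\sigma)}E_\sigma(t)\lesssim E_s(0)\quad(\sigma=0,\tfrac12,\dots,s),\qquad\int t^{2s}E_{-1/2}\,dt\lesssim E_s(0).\tag{8}$$

**Step 4: the WGF.** Here $v=-LJU-N(z)$, so $\|v\|_\sigma+\|w\|_\sigma\lesssim\|U\|_\sigma$. Put $E_\sigma=[U]_\sigma^2$ and $\Gamma=\|U\|_r$. Proposition 1, (5) and (6) give

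$$|\dot E_\sigma+2E_{\sigma-1/2}|\lesssim\Gamma E_\sigma\qquad(\sigma\ge0).\tag{9}$$

Set $s_0=r+2$. As long as $\Gamma$ is small and $\int\Gamma\le1$, estimate (8) with $s=s_0$ gives

$$\Gamma(t)\le C|z_0|_{s_0}(1+t)^{-2}.$$

For small $\delta_0$ this strictly improves both conditions. By continuity the solution is global, and (8) then holds for every $s$.

**Step 5: AdamFlow on $[0,1]$.** Let $y_\sigma=\|U\|_\sigma+\|\hat M\|_\sigma+\|\hat V\|_\sigma$. While $y_r$ is small, we have $\|v\|_\sigma+\|w\|_\sigma\lesssim y_\sigma$ and $\|M\|_\sigma+\|V\|_\sigma\lesssim ty_\sigma$. By (5) and (6),

$$\frac d{dt}\|U\|_\sigma\lesssim y_\sigma,\qquad\frac d{dt}\big(\|M\|_\sigma+\|V\|_\sigma\big)\lesssim\|U\|_\sigma+ty_\sigma .$$

Integrate both inequalities and divide the second by $t$. This gives $y_\sigma(t)\lesssim|z_0|_\sigma+\int_0^ty_\sigma$. For small $\delta_0$ the solution therefore exists on $[0,1]$, with $y_\sigma\lesssim|z_0|_\sigma$.

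**Step 6: AdamFlow for $t\ge1$.** Put $Z=(U,M,V)$, $\kappa=\eta/\epsilon$ and $\Gamma=e^{-at}+\|Z\|_r$. Up to errors of $H^\sigma$ norm $O(\Gamma\|Z\|_\sigma)$, the system is

$$D_tU=-\kappa J^*M,\qquad D_tM=a(LJU-M),\qquad D_tV=-bV .\tag{10}$$

Let $P=-\kappa J^*M$, and define

$$E_\sigma=[aU+P]_\sigma^2+[P]_\sigma^2+2a\kappa[U]_{\sigma-1/2}^2+c_\sigma\|M\|_\sigma^2+\|V\|_\sigma^2\asymp\|Z\|_\sigma^2 .$$

First consider the linear system (10) with $\partial_t$ in place of $D_t$. It gives $\dot U=P$ and $\dot P=-aP-a\kappa\mathcal LU$. The first three terms of $E_\sigma$ then have total derivative

$$-2a^2\kappa[U]_{\sigma-1/2}^2-2a[P]_\sigma^2 .$$

Also $\frac d{dt}\|M\|_\sigma^2\le-a\|M\|_\sigma^2+C[U]_{\sigma-1/2}^2$, because $L$ has order $-1$. For small $c_\sigma>0$, the linear derivative of $E_\sigma$ is thus at most $-cE_{\sigma-1/2}$.

Each term of $E_\sigma$ has the form $\|AZ\|_0^2$ with $A$ of order at most $\sigma$. So (6) gives (7) for the full system. The continuity argument of Step 4, started at $t=1$ and applied to $\|Z\|_r$, gives global existence and (8) with $t-1$ in place of $t$.

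**Step 7: conclusion.** For both flows we now have $\Gamma\lesssim(1+t)^{-2}$ and

$$\|U\|_\sigma+\|w\|_\sigma\lesssim|z_0|_s(1+t)^{-(s-\sigma)},\qquad\sigma=0,\tfrac12,\dots,s.\tag{11}$$

The same bound holds for $\hat M$ and $\hat V$.

Since $z_0$ is smooth, $h$ and $w$ decay in every $C^k$ faster than any power of $t$. The flow $\psi_t$ of $w$ therefore converges at that speed to a smooth map $\psi_\infty$. Because $\int\|w\|_{C^1}dt<\infty$, the maps $\psi_t$ are uniformly bi-Lipschitz, so $\psi_\infty$ is a diffeomorphism. As $\varrho_t\to0$, it pushes $m$ to $\nu$. This proves parts 1 and 2, and (11) gives the bound on $h_t$.

Finally, differentiate $E_{-1/2}$. Its linear derivative is nonpositive. Estimating the errors with $\sigma=0$ gives, for $t\ge1$,

$$\dot E_{-1/2}\le C\,\Gamma E_0\lesssim|z_0|_s^2\,t^{-2s-2}.$$

Hence $E_{-1/2}(t)\le E_{-1/2}(\tau)+C|z_0|_s^2t^{-2s-1}$ for $t\ge4$ and $\tau\in[t/2,t]$. Averaging over $\tau$ and using (8) gives $E_{-1/2}(t)\lesssim|z_0|_s^2t^{-2s-1}$. Lemma 3, with (11) for $t\le4$, completes part 3. ∎

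### A.5 Proof of Theorem 2

*Part 1.* The upper bound is (8) together with Lemma 3. Since (9) is two-sided, the function $H$ with $c=2$ also satisfies

$$\dot H\ge-2\frac{(2t)^{2s}}{(2s)!}E_{-1/2}-C\,\Gamma H .$$

By (8) with $s+\frac12$ in place of $s$, we have $H(t)\to0$. Multiplying by $\exp(C\int_0^t\Gamma)$ and integrating gives $E_s(0)\lesssim\int_0^\infty t^{2s}E_{-1/2}\,dt$.

*Part 2.* Let $\mathcal Le=\lambda e$, where $\|e\|_0=1$ and the second component of $e$ has mean zero. Take $U_0=Ae$, with $A>0$ chosen so that $|z_0|_s=\delta_1\le\delta_0$. Then $A\asymp\delta_1\lambda^s$.

By (11), all unknowns are $O(A)$ in $L^2$ and $O(\delta_1(1+t)^{-2})$ in $H^r$. Every nonlinear term, including transport, is therefore $O(A\delta_1(1+t)^{-2})$ in $L^2$.

Put $f=\langle U,e\rangle/A$, which is bounded and has $f(0)=1$. For the WGF, $\dot f=-\lambda f+O(\delta_1(1+t)^{-2})$. For AdamFlow, put $k=\langle J^*M,e\rangle/A$, so that $k(0)=0$. Up to errors of the same size,

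$$\dot k=a(\lambda f-k),\qquad\dot f=-\frac{\kappa k}{1-e^{-at}} .$$

Duhamel's formula gives $|k|\lesssim(1-e^{-at})\big(\lambda+\delta_1(1+t)^{-2}\big)$. For both flows, then,

$$f(T)\ge1-C\lambda T-C\delta_1 .$$

Fix $\delta_1\le1/(4C)$. Since $\langle\mathcal LU,U\rangle\asymp\|U\|_{-1/2}^2$, the min-max principle and Weyl's law show that the eigenvalues of $\mathcal L$ satisfy $\lambda_j\asymp j^{-1/2}$. So we can choose $\lambda\le1/(4CT)$ with $\lambda\asymp1/T$. Then $f(T)\ge\frac12$, and Lemma 3 gives

$$F[\mu_T]\gtrsim\lambda A^2f(T)^2\gtrsim T^{-2s-1}.\qquad∎$$

### A.6 Proof of Theorem 3

Put $T_\theta=Q_\theta\circ G_\theta^\mu$. The velocity is

$$v_\mu(x)=\int T_\theta(\theta\cdot x)\,\theta\,d\theta-\frac x3 .$$

If $\mu$ has no atoms, then almost every plane through a given point is $\mu$-null, so $v_\mu$ is continuous.

*Part 1.* Let $\mathcal V(X)=v_{X\sharp m}\circ X$. Suppose that $|X(x)-X(y)|\ge c_0|x-y|$, and let $X'$ be any continuous map. The directions in which $X$ and $X'$ order the pair $x,y$ differently have measure at most $C\|X-X'\|_\infty/(c_0|x-y|)$. The function $Q$ is Lipschitz, and $\int|x-y|^{-1}dm(y)$ is bounded. Hence

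$$\|\mathcal V(X)-\mathcal V(X')\|_\infty\le C(1+c_0^{-1})\|X-X'\|_\infty .\tag{12}$$

Since $T_\theta$ is nondecreasing, $(v_\mu(x)-v_\mu(y))\cdot(x-y)\ge-|x-y|^2/3$. An Euler step of length $\tau<3$ therefore preserves the lower bound, with $c_0$ replaced by $(1-\tau/3)c_0$. Vauthier et al. (2025) proved a non-collision property of this kind for point clouds.

By (12), the Euler polygons converge on bounded time intervals to a solution with the stated lower bound. Uniqueness follows from (12) and Gronwall's lemma. As $v_\mu(x)+x/3$ is bounded, the solution stays in a fixed ball $B_R\supset\Sigma$.

For part 2, let $K$ be the convex body bounded by $\Sigma$.

**Lemma 4.** *Let $\mu$ be atomless and supported in $B_R$, and put $\ell=SW_2(\mu,\nu)^{2/5}$. If $x,y\in B_R$ lie within distance $d$ of $K$, then:*

- *(a) $|v_\mu(x)|\le C(\ell+d)^2$.*
- *(b) $(v_\mu(x)-v_\mu(y))\cdot(x-y)\ge-C(\ell+d)|x-y|^2$.*
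- *(c) If every ball of radius $\tau$ has $\mu$-mass at most $\Theta\tau^2$, then $(v_\mu(x)-v_\mu(y))\cdot(x-y)\le C(1+\Theta)(\ell+d)|x-y|^2$.*

*Proof.* Mollification preserves the hypothesis of (c), and under it $\ell$ converges and $v_\mu$ converges pointwise. So we may assume that $\mu$ has a smooth density. By Lemma 1, $W=1/\nu_\theta$ extends to a smooth positive function on $\mathbb S^2\times\mathbb R$.

*A uniform bound.* Let $I_\theta=[Q_\theta(0),Q_\theta(1)]$, and let $\bar p$ be the point of $I_\theta$ nearest to $p$. We claim that

$$|T_\theta(p)-\bar p|+|G_\theta^\mu(p)-G_\theta(p)|\le C\ell .\tag{13}$$

Suppose that $T_\theta(p)=\bar p+\tau$ with $\tau>0$, and put $u=G_\theta^\mu(p)$. Then $p\le\bar p$ and $u\ge c\tau$. For $u'\in(u-c\tau,u]$ we have $Q_\theta^\mu(u')\le\bar p$ and $Q_\theta(u')\ge\bar p+\tau/2$.

Both quantile functions are uniformly Lipschitz in $\theta$. So a gap of $\tau/4$ persists on a cap of directions of radius $c\tau$. Thus $\ell^5=SW_2^2\gtrsim\tau^2\cdot\tau\cdot\tau^2$. The other sign is symmetric. The bound on $G^\mu_\theta-G_\theta$ follows because $G_\theta$ is Lipschitz.

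*A Sobolev bound.* Let $D$ be the region between the graphs of $G_\theta^\mu$ and $G_\theta$. Then

$$\int|G_\theta^\mu-G_\theta|^2dp=2\iint_D|u-G_\theta(p)|\le2C\iint_D|Q_\theta(u)-p|=C\int_0^1|Q_\theta^\mu-Q_\theta|^2du .$$

The Fourier slice theorem now gives (compare Park and Slepčev, 2023)

$$\|\mu-\nu\|_{H^{-2}(\mathbb R^3)}\le C\ell^{5/2}.\tag{14}$$

*Planes that miss $K$.* The body $K$ has an interior tangent ball of fixed radius at every boundary point. Hence the directions with $\theta\cdot x\notin I_\theta$ have measure $O(d)$.

*Proof of (b) and (c).* We have $T_\theta'(p)=W(\theta,T_\theta(p))\,\mu_\theta(p)$. For a unit vector $e$, estimate (13) gives

$$e\cdot\nabla v_\mu(x)e+\tfrac13=\big(1+O(\ell+d)\big)\int k(x-x')\,d\mu(x'),$$

where

$$k(\zeta)=\int W(\theta,\theta\cdot x)(\theta\cdot e)^2\,\delta(\theta\cdot\zeta)\,d\theta .$$

The kernel $k$ is nonnegative, smooth away from zero and homogeneous of degree $-1$. By the bound on planes that miss $K$,

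$$\int k(x-x')\,d\nu(x')=\tfrac13+O(d).$$

With smooth cutoffs, split $k=k_1+k_2$ on the relevant bounded region. Here $k_1\ge0$ is supported in $B_{2\ell}$, and $k_2$ vanishes on $B_\ell$ and has $\|k_2\|_{H^2}\lesssim\ell^{-3/2}$.

By (14), the integrals of $k_2$ against $\mu$ and $\nu$ differ by $O(\ell)$. The integral of $k_1$ against $\nu$ is $O(\ell)$. Its integral against $\mu$ is nonnegative, and it is $O(\Theta\ell)$ in case (c).

This gives the required lower and upper bounds on $e\cdot\nabla v_\mu\,e$. The segment $[x,y]$ stays within distance $d$ of $K$ by convexity, and integrating along it proves (b) and (c).

*Proof of (a).* For $p\in I_\theta$, Taylor's formula and (13) give

$$T_\theta(p)-p=W(\theta,p)\,(G_\theta^\mu-G_\theta)(p)+O(\ell^2).$$

For $p=\theta\cdot x\notin I_\theta$ the error is $O(\ell+d)$ instead, and such directions have measure $O(d)$. Hence

$$v_\mu(x)=\int k^0(x-x')\,d(\mu-\nu)(x')+O\big((\ell+d)^2\big),\qquad k^0(\zeta)=\int_{\theta\cdot\zeta\ge0}W(\theta,\theta\cdot x)\,\theta\,d\theta .$$

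The kernel $k^0$ is smooth away from zero and homogeneous of degree zero. Split it as before. The outer part has $H^2$ norm $O(\ell^{-1/2})$, so it contributes $O(\ell^2)$ by (14).

The inner part contributes at most $C(\mu+\nu)(B_{2\ell}(x))$. This is also $O(\ell^2)$, as one sees by testing (14) against a bump function at scale $\ell$. ∎

*Part 2.* We have $\ell(t)=O(t^{-\gamma'})$ with $\gamma'=2\gamma/5>1$. We first show that no particle lags behind. Put

$$f(t,x)=\operatorname{dist}(X_t(x),K)-t^{-\gamma'}.$$

Wherever $f>0$, Lemma 4(a) gives

$$\dot f\ge-C(f+t^{-\gamma'})^2+\gamma't^{-\gamma'-1}\ge-2Cf^2$$

for $t\ge t_0$. Here $t_0$ is independent of $x$, and it exists because $2\gamma'>\gamma'+1$.

Suppose that $f(t_1,x)>0$ for some $t_1\ge t_0$ and some $x$. By continuity and the differential inequality, $f\ge c/t$ for all $t\ge t_1$ on an open set of particles. This set has positive mass.

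A point of $B_R$ at distance $d$ from $K$ projects to distance at least $d/2$ from $I_\theta$ for a cap of directions of radius $cd$. Therefore $SW_2^2(\mu_t,\nu)\gtrsim t^{-4}$, which contradicts $\gamma>5/2$.

So all particles lie within distance $d(t)=t^{-\gamma'}$ of $K$ for $t\ge t_0$, and $\ell+d$ is integrable in time. By Lemma 4(a), $X_t$ converges uniformly to a map $X_\infty$.

By Lemma 4(b), $|X_t(x)-X_t(y)|\ge c|x-y|$ uniformly in $t$. This gives the hypothesis of Lemma 4(c) with a uniform $\Theta$, and hence $|X_t(x)-X_t(y)|\le C|x-y|$ uniformly in $t$.

Thus $X_\infty$ is bi-Lipschitz. Since $X_\infty\sharp m=\nu$, its image is $\operatorname{supp}\nu=\Sigma$. ∎
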